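# Interventional SHAP for Piecewise Linear Regression Trees with Square-Root Dependence on the Number of Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact interventional SHAP values of tree models can be computed from aggregated statistics of the background data. For a piecewise linear tree with $l$ leaves, depth $d$ and $n$ features, the algorithm of Zern, Broelemann, and Kasneci spends $O(ln)$ operations per background point and $O(3^d n)$ per explained sample. Later techniques for constant leaves can replace $3^d$ by roughly $l$, but they leave the product $ln$ intact. We show that this product is avoidable. On complete trees and polynomially large datasets, both costs drop to $O(d(l\sqrt n+n)n^{\varepsilon})$ for every $\varepsilon>0$. The exponent $1/2$ is optimal among algorithms that assemble the statistics from dense matrix products. For large ensembles, we reduce the cost per point and leaf to $(n2^d)^{\varepsilon}$, also for interaction values of any fixed order and polynomial leaves of any fixed degree. All algorithms are exact and deterministic.

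## 1 Introduction

SHAP values (Lundberg and Lee 2017) explain a prediction by dividing it among the input features. In the interventional variant, the features outside a coalition take their values from a background dataset. Both this dataset and the set of predictions to be explained can be large, so the cost per data point determines whether exact explanations are affordable.

For decision trees, interventional TreeSHAP (Lundberg et al. 2020) processes every pair of a sample and a background point. Zern, Broelemann, and Kasneci (2023) avoid the pairs by aggregating the background data. They also treat trees with linear models in the leaves. For $b$ background points and $m$ samples, their main result computes the SHAP values of such a tree in time

$$O(b\,l\,n+3^d\,n\,m). \tag{1}$$

Subsequent work concentrates on constant leaves and on the factor $3^d$. The factor $n$ has a different origin. Every background point adds a vector of length $n$ to one statistic at every leaf, and every sample reads such vectors back. The statistic that is accessed changes from point to point, so these steps are not ordinary dense matrix products.

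Here we reduce the factor $n$ in both terms of (1). The main observation is that the leaves of a small subtree share most of their decision paths. After sorting the data by the shared decisions, the remaining accesses are dense enough for rectangular matrix multiplication.

### 1.1 Contribution

We prove the following results.

1. For every piecewise linear tree, the cost per background point and per sample is $O(d(\sqrt{l2^dn}+n)n^\varepsilon)$, apart from a term independent of $b$ and $m$ (Theorem 1). This is our main result. On a complete tree with $n=l$, the two costs in (1) fall from $l^2$ and $l^{2.58\ldots}$ to $l^{1.5+\varepsilon}$.
2. On all balanced trees, the exponent of $n$ per leaf is strictly below one (Corollary 1).
3. For large ensembles of arbitrary trees, the cost per point and leaf is $O((n2^d)^\varepsilon)$. This includes interaction values and polynomial leaves (Theorem 2).
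4. The square root cannot be improved by any other arrangement of the aggregation into dense products (Proposition 3). Moreover, every polynomial improvement of the term $bln$ yields subcubic triangle detection (Proposition 4).

Section 2 fixes the notation. Section 3 develops the algorithms, Section 4 examines their limits, and Section 5 concludes. The proofs are collected in the appendix.

### 1.2 Related Work

**SHAP for Tree Models** The closest work is that of Zern, Broelemann, and Kasneci (2023), whose covers and mean vectors are, up to normalization and indexing, the statistics we compute. For constant leaves, Woodelf (Nadel and Wettenstein 2026) tabulates the contribution of each leaf for each decision pattern. WoodelfHD (Wettenstein, Nadel, and Boker 2026) builds these tables with a fast transform and takes time $O(bl+mld+l2^dd^2)$.

Proposition 1 carries this tabulation over to nonconstant leaves. Evaluating the tables directly costs $ln$ per point, up to factors polynomial in $d$. We use this as our *baseline*, and we know of no better bound for linear leaves on large datasets. The integral in our proof of Proposition 1 goes back to Owen (1972). Its evaluation by quadrature also appears in Wettenstein, Mitchell, and Yu (2026) and Mohammadi et al. (2026).

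**Matrix Products** Treating part of a sparse computation as a dense product is a classical idea, used for example by Matoušek (1991). Our balancing of two matrix dimensions resembles the baby-step giant-step method of Brent and Kung (1978).

Theorem 2 rests on the discovery of Alman and Vassilevska Williams (2026) that selected entries of a thin product can be computed in less time than it takes to write down the product; see also Karingula and Lovett (2026). We need a version in which the cost per entry is an arbitrarily small power of the saving, and prove it as Lemma 2. The proof uses trimmed subset convolution (Björklund et al. 2007, 2010) in the manner of Chan, Itakura, Ma, and Yu, as presented by Carmel (2026). We regard that lemma as a tool and do not claim it as a contribution.

## 2 Preliminaries

**Notation** The features are $N=\{1,\dots,n\}$. The background dataset $D$ has $b$ points, and the set $X$ of samples has $m$ points. Trees are binary, each split tests a single feature, and the depth is at most $d$, with $d\ge1$. A tree has $l\le 2^d$ leaves and is *complete* if $l=2^d$. Arithmetic operations, comparisons and memory accesses have unit cost, as in (1).

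### 2.1 SHAP Values and SHAP Interaction Values

Every game $v\colon 2^N\to\mathbb R$ has a unique expansion $v(S)=\sum_{T\subseteq S}\mu_T$. The Shapley interaction index of a nonempty set $U$ is (Grabisch 1997)

$$\phi_U(v)=\sum_{T\supseteq U}\frac{\mu_T}{|T|-|U|+1}. \tag{2}$$

For a model $f$, let $v_{x,r}(S)=f(x_S,r_{N\setminus S})$. Our task is to compute

$$\phi_U(x)=\frac1b\sum_{r\in D}\phi_U(v_{x,r})\qquad\text{for all }x\in X. \tag{3}$$

Singletons $U=\{j\}$ give the interventional SHAP values $\phi_j(x)$. Larger sets give the interaction values.

### 2.2 Rectangular Matrix Products

We call a pair of constants $\kappa\ge1$, $\delta>0$ *admissible* if a matrix product with dimensions $g$, $g$ and $\lceil g^\kappa\rceil$, in any order, takes $O(g^{1+\kappa+\delta})$ operations. The order of the dimensions does not affect the exponent of matrix multiplication (Bürgisser, Clausen, and Shokrollahi 1997). We use two known results.

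- For every $\delta>0$, some pair $(\kappa,\delta)$ is admissible (Lotti and Romani 1983).
- Every pair with $\kappa\ge1$ and $\delta>1/(4\kappa)$ is admissible. The case $\kappa=1$ is due to OpenAI (2026). For general $\kappa$, see Uznański (2026) and Li (2026).

The second result serves only to make exponents explicit. The exponent $1/2$ follows from the first.

Cutting the matrices into tiles and padding with zeros shows that, for every integer $g\ge1$, a product with dimensions $n_0,n_1,n_2$ in any order takes time

$$O\big((n_0+g^\kappa)(n_1+g)(n_2+g)\,g^{\delta-1}\big). \tag{4}$$

## 3 Framework

We first split the computation into aggregation, tabulation and lookup. Only aggregation and lookup involve individual data points. Subsection 3.2 accelerates these two steps for a single tree, and Subsection 3.3 does so for ensembles.

### 3.1 Decomposing SHAP Values

For a leaf $\nu$, let $F_\nu$ be the set of features tested on its decision path. For $i\in F_\nu$, let $\chi_{\nu,i}(z_i)\in\{0,1\}$ indicate whether $z_i$ satisfies all conditions of the path on feature $i$. A tree or an ensemble then has the form

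$$f(z)=\sum_\nu f_\nu(z)\prod_{i\in F_\nu}\chi_{\nu,i}(z_i).$$

We allow the leaf models $f_\nu$ to be polynomials of degree at most $k$. Piecewise linear trees have $k=1$.

The *pattern* of $z$ at $\nu$ is $\alpha_\nu(z)=(\chi_{\nu,i}(z_i))_{i\in F_\nu}$. A *cell* is a pair $(\nu,\alpha)$ with $\alpha\in\{0,1\}^{F_\nu}$, and $z$ *lies in* this cell if $\alpha_\nu(z)=\alpha$. A tree has at most $l2^d$ cells, and every point lies in exactly $l$ of them. We aggregate the background data into the *moments*

$$M_{\nu,\beta,e}=\frac1b\sum_{r\in D:\ \alpha_\nu(r)=\beta}r^e, \tag{5}$$

where $r^e=\prod_i r_i^{e_i}$ ranges over the monomials of degree at most $k$.

**Proposition 1.** *Fix $k,s\ge1$. There are polynomials $p_{\nu,\alpha,U}$ of degree at most $k$ such that*

$$\phi_U(x)=\sum_\nu p_{\nu,\alpha_\nu(x),U}(x) \tag{6}$$

*for all $x$ and all $U$ with $1\le|U|\le s$. Their nonzero coefficients can be computed from the moments with $O(l2^dd^{s+2}n^k)$ operations. If $k=1$ and $j\notin F_\nu$, then*

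$$p_{\nu,\alpha,\{j\}}(x)=p^0_{\nu,\alpha,j}+p^1_{\nu,\alpha,j}\,x_j \tag{7}$$

*for two numbers $p^0_{\nu,\alpha,j}$ and $p^1_{\nu,\alpha,j}$.*

For SHAP values of a piecewise linear tree, the table thus holds $O(dn)$ numbers per cell. It remains to evaluate the sums (5) and (6) quickly.

### 3.2 Aggregating Data Along a Cut

A *cut* is a set $V$ of nodes that meets every root-to-leaf path exactly once. Fix $u\in V$.

The *context* of a point at $u$ is the list of its split outcomes at the proper ancestors of $u$. Every split is evaluated on the point, whether or not the point would reach that split during prediction. There are at most $2^{\operatorname{depth}(u)}$ contexts.

A *local cell* of $u$ consists of a leaf $\nu$ in the subtree of $u$ and one outcome for each split on the path from $u$ to $\nu$. The number of local cells is

$$W_u=\sum_{\nu\text{ in the subtree of }u}2^{\operatorname{depth}(\nu)-\operatorname{depth}(u)}.$$

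A context and a local cell fix all outcomes on the path from the root to $\nu$, so together they determine a cell. This also holds when a feature is tested repeatedly.

For a group $G$ of points with a common context, let $E_G\in\{0,1\}^{|G|\times W_u}$ mark the local cells that match each point. Let $[1\,|\,G]$ be the matrix with rows $(1,z)$ for $z\in G$. The contribution of the group to all moments below $u$ is then a single matrix product, which gives Algorithm 1.

Algorithm 1: Aggregation Along a Cut

```
Input: piecewise linear tree, cut V, background data D
Output: moments M
M ← 0
for u in V do
    group D by context at u
    for each nonempty group G do
        P ← transpose(E_G) · [1 | G]
        for each local cell c of u do
            add P[c] / b to the moments of the cell
                determined by c and the context
```

The lookup uses the same groups. Within a fixed context, let the local cell $c$ determine the cell $(\nu,\alpha)$. We arrange the table in three matrices.

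- The $W_u\times n$ matrices $Z^0$ and $Z^1$ hold the two coefficients from (7) at position $(c,j)$ if $j\notin F_\nu$. They hold zero there if $j\in F_\nu$.
- The matrix $Z^{\rm path}$ has a column $(c,j)$ for each $j\in F_\nu$, which holds the $n+1$ coefficients of $p_{\nu,\alpha,\{j\}}$. It has at most $dW_u$ columns.

Algorithm 2: Interventional SHAP Along a Cut

```
Input: tree, cut V, table from Proposition 1, samples X
Output: SHAP values phi
phi ← 0
for u in V do
    group X by context at u
    for each nonempty group G do
        assemble Z0, Z1, Zpath for this context
        P0 ← E_G · Z0;   P1 ← E_G · Z1;   P ← [1 | G] · Zpath
        for x in G do
            phi[x,j] += P0[x,j] + x_j · P1[x,j]    for all j in N
            for each leaf nu in the subtree of u do
                c ← local cell of x at nu
                phi[x,j] += P[x,(c,j)]             for all j in F_nu
```

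**Proposition 2.** *Let $(\kappa,\delta)$ be admissible, let $V$ be a cut of a piecewise linear tree, and let $1\le g\le n$ be an integer. Algorithm 1, Proposition 1 and Algorithm 2 together compute the SHAP values of all samples in time*

$$O\Big(l2^dd^3n+n\,g^{\delta-1}\sum_{u\in V}\big(b+m+2^{\operatorname{depth}(u)}g^\kappa\big)(dW_u+g)\Big). \tag{8}$$

To see how the cut should be chosen, take a complete tree and $g=n$, and cut $h$ levels above the leaves. Each subtree has $2^h$ leaves and $4^h$ local cells. Up to a factor $dn^\delta$, a point pays $4^h+n$ per subtree, which is $2^h+n/2^h$ per leaf. The minimum is attained at $2^h=\sqrt n$. Balancing the same two terms for an arbitrary tree gives our main result.

**Theorem 1.** *Let $(\kappa,\delta)$ be admissible and let $1\le g\le\min\{n,l2^d\}$ be an integer. For any piecewise linear tree and $b$ background points, the exact interventional SHAP values of $m$ samples can be computed in time*

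$$O\Big((b+m)\,d\,n\sqrt{l2^d/g}\;g^{\delta}+l2^dd^3n\,g^{\kappa-1+\delta}\Big). \tag{9}$$

*In particular, for every $\varepsilon>0$ there is a constant $C$ such that they can be computed in time*

$$O\Big((b+m)\,d\,\big(\sqrt{l2^dn}+n\big)\,n^\varepsilon+l2^dd^3n^C\Big). \tag{10}$$

When $2^d$ is much larger than $l$, it is better to cut by subtree size. For a constant $c\ge1$, call a tree *$c$-balanced* if every subtree with $K$ leaves has height at most $c\log_2(2K)$.

**Corollary 1.** *For every $c\ge1$ and $\varepsilon>0$ there is a constant $C$ such that the SHAP values of a $c$-balanced piecewise linear tree can be computed in time*

$$O\Big((b+m)\big(d\,l\,n^{c/(c+1)}+n\big)n^\varepsilon+l2^dd^3n^C\Big).$$

### 3.3 Ensembles and Interaction Values

In an ensemble, the total number $L$ of leaves can be far larger than the number $2^d$ of patterns per leaf. The incidence matrix of points and cells still has density at least $2^{-d}$, however many trees there are. Processing all trees together therefore gives a further gain.

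**Theorem 2.** *For all $k,s\ge1$ and $\varepsilon>0$ there is a constant $C$ with the following property. Consider an ensemble with $L$ leaves in total, depth at most $d$, and polynomial leaf models of degree at most $k$. Put $H=n2^d$. Then the exact values $\phi_U(x)$ for all $x\in X$ and all $1\le|U|\le s$ can be computed in time*

$$O\big((b+m)\,L\,H^\varepsilon+(b+m+L)\,H^C\big). \tag{11}$$

Suppose that $d=O(\log n)$ and that $L$ and $b+m$ exceed a suitable polynomial in $n$. Then the cost per point and leaf is an arbitrarily small power of $n$. In this range, linear leaves cost almost as little as constant leaves do in WoodelfHD.

### 3.4 Discussion

**Computational Complexity** Table 1 compares the bounds.

| Method | Per background point | Per sample | Independent of $b,m$ |
|---|---|---|---|
| Zern et al. | $ln$ | $l^{\log_2 3}\,n$ | – |
| Baseline | $ln$ | $ln$ | $l^2n$ |
| Theorem 1, $\kappa=1$ | $ln^{3/4+\varepsilon}$ | $ln^{3/4+\varepsilon}$ | $l^2n^{5/4+\varepsilon}$ |
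| Theorem 1, large $\kappa$ | $ln^{1/2+\varepsilon}$ | $ln^{1/2+\varepsilon}$ | $l^2n^{C}$ |
| Zern et al., $T$ trees | $Ln$ | $T3^dn$ | – |
| Baseline, ensemble | $Ln$ | $Ln$ | $L2^dn$ |
| Theorem 2 | $LH^\varepsilon+H^C$ | $LH^\varepsilon+H^C$ | $LH^C$ |

Table 1: Costs for linear leaves, without factors polynomial in $d$. The first four rows concern SHAP values of one complete tree with $n\le l^2$. The last three concern SHAP values and pairwise interaction values of ensembles.

**Size of the Datasets** The gain starts long before the exponent $1/2$ is reached. Take a complete tree with $b+m\ge l$, and choose $\kappa=1$ and $g=\lfloor\min\{n,\,l^2,\,(b+m)^2/l^2\}\rfloor$. Up to factors polynomial in $d$, the bound (9) becomes $(b+m)\,ln/g^{1/4-\varepsilon}$, with the tabulation included. For $n\le l^2$, the exponent $3/4+\varepsilon$ thus holds as soon as $b+m\ge l\sqrt n$.

**Scope** The bounds are amortized over batches of points. They do not improve on the baseline when $b+m\le 2^d$, or for interaction values of a single tree. If the leaf models use only features from their own decision paths, there is no factor $n$ per leaf to remove.

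## 4 Evaluation

Our evaluation is theoretical. The matrix algorithms have large constants, and we claim no practical speedup. Instead, we ask whether the method can give a better exponent and whether fast matrix multiplication can be avoided.

### 4.1 Optimality of the Square Root

Aggregation adds the coordinate $r_j$ to a moment of the cell $c$ whenever $r$ lies in $c$. There are $bln$ such triples $(r,c,j)$.

A *tiling* covers these triples by boxes $D'\times\mathcal C'\times N'$ of points, cells and features, each evaluated as a dense product. We charge a box only for the sizes of its three matrices,

$$|D'||\mathcal C'|+|D'||N'|+|\mathcal C'||N'|,$$

as if matrix multiplication took linear time. The boxes may depend on the data in any way, and finding them is free. When no feature repeats on a path, both Algorithm 1 and the aggregation of Zern, Broelemann, and Kasneci are tilings.

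**Proposition 3.** *Let $b,d\ge3$ and $n\ge2d^3\ln b$. There are a complete tree of depth $d$, with no feature repeated on a path, and $b$ points in $\{\pm1\}^n$ for which every tiling costs at least*

$$b\,l\sqrt{\frac{n}{26\,d\log_2b}}.$$

Better cuts or faster dense products therefore cannot lower the exponent $1/2$. The proposition does not restrict algorithms outside this class.

### 4.2 Relation to Triangle Detection

**Proposition 4.** *Suppose that, for constants $0<\varepsilon<1$ and $C\ge1$, the SHAP values of one sample on any complete piecewise linear tree can be computed in time $O(b(ln)^{1-\varepsilon}+(ln)^C)$. Then triangles in graphs with $b$ vertices can be detected in time $b^{3-\Omega(1)}$, by a reduction that uses no matrix multiplication.*

Truly subcubic triangle detection in turn gives truly subcubic Boolean matrix multiplication (Vassilevska Williams and Williams 2018). Any polynomial improvement of the term $bln$ in (1) thus contains a fast algorithm for Boolean matrix products.

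## 5 Conclusion

Exact interventional SHAP for piecewise linear trees does not require $n$ operations for every point and leaf. Grouping the data along a cut brings this cost down to about $\sqrt n$ on complete trees, which is optimal for tilings. In large ensembles of logarithmic depth, it falls to an arbitrarily small power of $n$, including interaction values. It remains open whether a single tree can be explained in amortized time close to $l+n$ per point.

## A Proofs

We start with a standard formula for product games.

**Lemma 1.** *If $v(S)=\prod_{i\in S}\xi_i\prod_{i\notin S}\rho_i$, then*

$$\phi_U(v)=\prod_{i\in U}(\xi_i-\rho_i)\int_0^1\prod_{i\in N\setminus U}\big(t\xi_i+(1-t)\rho_i\big)\,dt. \tag{12}$$

*Proof.* Expanding $v(S)=\prod_i\big(\rho_i+\mathbf 1[i\in S](\xi_i-\rho_i)\big)$ gives $\mu_T=\prod_{i\in T}(\xi_i-\rho_i)\prod_{i\notin T}\rho_i$. Insert this into (2), write $1/(|T|-|U|+1)=\int_0^1t^{|T\setminus U|}dt$, and sum over $T\supseteq U$. □

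*Proof of Proposition 1.* By linearity, it suffices to treat one leaf $\nu$ and one monomial $z^e$ of $f_\nu$ at a time. Let $x$ and $r$ have patterns $\alpha$ and $\beta$ at $\nu$, and set $\alpha_i=\beta_i=1$ for $i\notin F_\nu$. The resulting game is a product game with

$$\xi_i=\alpha_ix_i^{e_i},\qquad\rho_i=\beta_ir_i^{e_i}.$$

Outside $I=F_\nu\cup\{i:e_i>0\}$ we have $\xi_i=\rho_i=1$. Hence (12) vanishes unless $U\subseteq I$, which leaves $O(d^s)$ sets $U$. The integrand has degree at most $d+k$ in $t$. Interpolatory quadrature with $d+k+1$ rational nodes is therefore exact, and its weights are computed once in time $O(d^3)$.

Fix $U$ and a quadrature node. The expression in (12) is now a product, over $i\in I$, of linear combinations of $\xi_i$ and $\rho_i$. Multiplying out the at most $k$ factors with $e_i>0$ gives at most $2^k$ terms of the form

$$\gamma\,x^{e'}r^{e-e'}\prod_{i\in F_\nu}K_i(\alpha_i,\beta_i).$$

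Here $e'\le e$ coordinatewise, $\gamma$ is a scalar, and each $K_i$ is a $2\times2$ matrix independent of $x$ and $r$. The average of such a term over $D$ is

$$\gamma\,x^{e'}\sum_\beta\Big(\prod_{i\in F_\nu}K_i(\alpha_i,\beta_i)\Big)M_{\nu,\beta,e-e'}.$$

Adding these expressions, weighted by the quadrature weights and the coefficients of $f_\nu$, defines $p_{\nu,\alpha,U}$ and proves (6).

The sum over $\beta$ applies a Kronecker product to a vector. Applying its factors one after another evaluates it for all $\alpha$ in time $O(d2^d)$ (Yates 1937). There are $l$ leaves, $O(n^k)$ monomials, $O(d^s)$ sets and $O(d)$ nodes, which gives the stated cost.

Finally, let $k=1$ and $j\notin F_\nu$. Then $j\in I$ holds only for the monomial $z_j$, so $x^{e'}$ is $1$ or $x_j$. This proves (7). □

*Proof of Proposition 2.* Every leaf $\nu$ belongs to the subtree of exactly one $u\in V$. At that node, every point belongs to exactly one group and matches exactly one local cell of $\nu$. This local cell and the context determine the cell in which the point lies.

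Algorithm 1 therefore adds $(1,r)/b$ to the cell $(\nu,\alpha_\nu(r))$ exactly once, as (5) requires. Algorithm 2 adds $p_{\nu,\alpha_\nu(x),\{j\}}(x)$ to $\phi_j(x)$ exactly once, through $Z^0,Z^1$ if $j\notin F_\nu$ and through $Z^{\rm path}$ otherwise. By (6), the output is correct.

A group $G$ at $u$ requires at most three products. Their dimensions are $|G|$, at most $dW_u$, and at most $n+1$. By (4) and $g\le n$, they cost

$$O\big((|G|+g^\kappa)(dW_u+g)\,n\,g^{\delta-1}\big). \tag{13}$$

Computing contexts, forming $E_G$ and $[1\,|\,G]$, and updating the output cost $O(|G|(dW_u+n))$. This is covered by (13), since $(dW_u+g)n/g\ge dW_u+n$. Translating local cells to cells, assembling the table matrices, and updating the moments cost $O(dW_un)$. This is also covered, since $\kappa\ge1$.

Each of the two algorithms forms at most $2^{\operatorname{depth}(u)}$ groups at $u$, by bucket sort, and the group sizes add up to $b+m$. Summing (13) and adding the cost of Proposition 1 for $k=s=1$ gives (8). □

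*Proof of Theorem 1.* Put

$$h=\Big\lfloor\tfrac12\log_2\frac{2^dg}{l}\Big\rfloor,\qquad\gamma=\sqrt{\frac{l2^d}{g}}.$$

From $l\le2^d$ and $1\le g\le l2^d$ we get $0\le h\le d$. The definition of $h$ also gives $l2^h\le\gamma g$ and $2^{d-h}\le2\gamma$.

Let $V$ consist of the nodes at depth $d-h$ and the leaves of smaller depth. This is a cut with $|V|\le2^{d-h}$. Its subtrees have height at most $h$, so $\sum_uW_u\le l2^h$. The sum in (8) is thus at most

$$(b+m+2\gamma g^\kappa)(d+2)\,\gamma g.$$

Multiplying by $ng^{\delta-1}$ and using $\gamma^2=l2^d/g$ gives (9).

For (10), take an admissible pair with $\delta=\varepsilon$ and let $g=\min\{n,l2^d\}$. Then $n\gamma=\max\{\sqrt{l2^dn},\,n\}$, and $C=\kappa+\varepsilon$ suffices. □

*Proof of Corollary 1.* Put $K=n^{1/(c+1)}$, and let $V$ consist of the roots of the maximal subtrees with at most $K$ leaves. At each depth, at most $l/K$ nodes have more than $K$ leaves below them. Every member of $V$ is the root or a child of such a node, so $|V|\le1+2dl/K$. Balancedness gives $\sum_uW_u\le l(2K)^c$. Hence

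$$\sum_{u\in V}(dW_u+n)=O\big(d\,l\,n^{c/(c+1)}+n\big).$$

Apply Proposition 2 with $g=n$ and $\delta=\varepsilon$, and bound $2^{\operatorname{depth}(u)}$ by $2^d$. □

Theorem 2 needs the following lemma, whose origins are described in Section 1.2.

**Lemma 2.** *For every $0<\varepsilon\le1$ there is a constant $C$ with the following property. Let $E$ be an $n_1\times n_2$ matrix given by a list of its $\operatorname{nnz}(E)$ nonzero entries, and let $Y$ be an $n_2\times Q$ matrix with $Q\ge2$. Then $EY$ can be computed in time*

$$O\big(\operatorname{nnz}(E)\,Q^\varepsilon+n_1n_2/Q+(n_1+n_2)Q^C\big).$$

*Proof.* We first take an $n_1\times Q$ matrix $A$ and compute the entries of $AY^\top$ at the nonzero positions of $E$, which we call *wanted*. The last step converts this into an algorithm for $EY$.

*Parameters.* Fix an integer $a\ge4$ with $(4\log_2a+9)/a\le\varepsilon/2$. Put $q=2^a$, $[q]=\{1,\dots,q\}$ and $t=\lceil\log_2Q\rceil$. Let $\Lambda$ be the disjoint union of sets $\Lambda_1$ and $\Lambda_2$ of sizes $2t$ and $4at$, and put $\lambda=|\Lambda|$.

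Choose distinct subsets $S_1,\dots,S_Q\subset\Lambda_1$ of size $t$. Also choose distinct subsets $J_\tau\subset\Lambda_2$ of size $2at$, one for each of the $2^{2at}$ words $\tau\in[q]^{\Lambda_1}$. Both choices are possible because $\binom{2i}{i}\ge2^i$. Lookup tables for them take time $Q^{O(1)}$.

Split $AY^\top$ into square blocks of side $B=q^{2at}$, and collect the blocks in batches of $q^{2t}$, padding with zeros where needed. Label the blocks of one batch by the words $\tau$. Write block $\tau$ as $A_\tau Y_\tau^\top$, with rows indexed by $[q]^{J_\tau}$ and columns indexed by $[q]^{\Lambda_2\setminus J_\tau}$. The positions in the batch now correspond bijectively to the words $\pi\in[q]^\Lambda$. The restriction of $\pi$ to $\Lambda_1$ names the block, and the remaining letters name the row and the column.

*An identity.* A *partial word* is an element $w$ of $([q]\cup\{*\})^\Lambda$, and its support is the set of coordinates without a star. Write $w'\preceq w$ if $w'$ results from $w$ by replacing some letters, possibly none, with stars. Let $\pi|_S$ be the partial word that keeps the letters of $\pi$ on $S$. Define two functions on partial words:

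- $\mathsf a(w)=A_\tau[w_{J_\tau},j]$ if $w$ has support $S_j\cup J_\tau$ and agrees with $\tau$ on $S_j$.
- $\mathsf y(w)=Y_\tau[w_{\Lambda_2\setminus J_\tau},j]$ if $w$ has support $\Lambda\setminus(S_j\cup J_\tau)$ and agrees with $\tau$ on $\Lambda_1\setminus S_j$.

All other values are zero. These functions are well defined because the support determines $j$ and $\tau$.

For $S=S_j\cup J_\tau$, the agreement conditions for $\mathsf a(\pi|_S)$ and $\mathsf y(\pi|_{\Lambda\setminus S})$ both hold exactly when $\tau=\pi_{\Lambda_1}$. Consequently, the entry at position $\pi$ equals

$$\sum_{S\subseteq\Lambda}\mathsf a(\pi|_S)\,\mathsf y(\pi|_{\Lambda\setminus S})=\sum_{T\subseteq\Lambda}(-1)^{|\Lambda\setminus T|}\,\hat{\mathsf a}(\pi|_T)\,\hat{\mathsf y}(\pi|_T), \tag{14}$$

where $\hat{\mathsf a}(w)=\sum_{w'\preceq w}\mathsf a(w')$, and likewise for $\hat{\mathsf y}$. To verify (14), expand its right-hand side. The product $\mathsf a(\pi|_S)\mathsf y(\pi|_{S'})$ gets coefficient $1$ if $S\cup S'=\Lambda$ and coefficient $0$ otherwise. A nonzero product has $|S|=|S'|=\lambda/2$, so $S\cup S'=\Lambda$ forces $S'=\Lambda\setminus S$.

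*Evaluating the identity.* Let $\mathcal F$ contain all $w$ with $w\preceq\pi$ for some wanted position $\pi$ of the batch. Start with the values of $\mathsf a$ on $\mathcal F$. For each coordinate in turn, and for every word with a letter there, add the value of the word obtained by starring that letter. Since $\mathcal F$ is closed under starring, this yields $\hat{\mathsf a}$ on $\mathcal F$.

Compute $\hat{\mathsf y}$ in the same way and multiply pointwise. Running the procedure once more, with subtraction, yields (14) at all wanted positions. If $\mathcal F$ is generated by graph search and stored in a trie, the total time is $|\mathcal F|\,t^{O(1)}$.

*The size of $\mathcal F$.* Let the batch have $n_0$ wanted positions. Put $\theta=a^{-2}$ and $i_0=2t/a$, so that $\theta\le1\le\theta q$ and $q^{-i_0}=4^{-t}$. Count the words with at most $i_0$ stars separately for each wanted position, and bound the other words by their total number:

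$$|\mathcal F|\le n_0\sum_{i\le i_0}\binom\lambda i+\sum_{i>i_0}\binom\lambda iq^{\lambda-i}\le\theta^{-i_0}(1+\theta)^\lambda\big(n_0+q^\lambda4^{-t}\big).$$

The second inequality uses $1\le\theta^{i-i_0}$ for $i\le i_0$, and $q^{-i}\le\theta^{i-i_0}q^{-i_0}$ for $i>i_0$. Since $\lambda\le6at$,

$$\theta^{-i_0}(1+\theta)^\lambda\le2^{(4\log_2a+9)t/a}\le2^{\varepsilon t/2}.$$

One batch therefore costs $O(Q^\varepsilon(n_0+q^\lambda/Q^2))$.

Each batch has $q^\lambda$ positions, and all batches together have at most $(n_1+B)(n_2+B)+q^\lambda$. Both $B$ and $q^\lambda$ are $Q^{O(1)}$. Summing over the batches gives the claimed bound, which also covers distributing the wanted positions among them.

*Transposition.* For fixed $E$ and $Y$, we have obtained a linear straight-line program in the entries of $A$. It can be written down within the same time bound without knowing $A$. With $O(\operatorname{nnz}(E))$ further steps, it computes the linear form $\sum_{i,p}E_{ip}(AY^\top)_{ip}$. Running a linear program backwards gives all coefficients of its output in time proportional to its length plus its number of inputs. This is the transposition principle (Bürgisser, Clausen, and Shokrollahi 1997). The coefficient of $A_{ij}$ is $(EY)_{ij}$. □

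*Proof of Theorem 2.* We may assume $\varepsilon\le1$. Let $E_D$ and $E_X$ be the incidence matrices of $D$ and $X$ with the at most $L2^d$ cells of the ensemble. They have $bL$ and $mL$ nonzero entries, which can be listed in time $O((b+m)Ld)$. This is within (11), since $d=O(H^\varepsilon)$.

The moments are the entries of $E_D^\top Y/b$, where $Y$ lists the monomials of degree at most $k$ at each background point. From them, Proposition 1 produces a matrix $Z$ in time $LH^{O(1)}$. Its rows are the cells, and its entry in row $(\nu,\alpha)$ and column $(U,e)$ is the coefficient of $x^e$ in $p_{\nu,\alpha,U}$. By (6),

$$\phi_U(x)=\sum_e(E_XZ)[x,(U,e)]\;x^e.$$

Given $E_XZ$, these sums take time $H^{O(1)}$ per sample.

Both $Y$ and $Z$ have at most $(n+1)^{k+s}\le H^{k+s}$ columns. Pad them to $Q=H^{k+s}$ columns, and apply Lemma 2 to both products with parameter $\varepsilon/(k+s)$. The first term of the lemma contributes $(b+m)LH^\varepsilon$. The second contributes at most $(b+m)L2^d/Q\le(b+m)L$. The third contributes $(b+m+L)H^{O(1)}$. □

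*Proof of Proposition 3.* We first construct an instance in which any two points share at most $\sigma=26d\log_2b$ cells.

Let $n_0=\lfloor n/d\rfloor\ge d^2\ln b$. By Hoeffding's inequality, two uniformly random vectors in $\{\pm1\}^{n_0}$ agree on more than a fraction $1/2+1/d$ of the coordinates with probability at most $\exp(-2n_0/d^2)\le b^{-2}$. Hence there are $b$ vectors of which no two do so. Form each background point from $d$ copies of one of these vectors, padded with ones.

Every node at depth $i\in\{0,\dots,d-1\}$ tests the sign of an independent, uniformly random feature of copy $i+1$. No feature repeats on a path. Two fixed points agree at the nodes independently, with a common probability $p\le1/2+1/d$. They share a cell at a leaf exactly when they agree at all of its ancestors.

Let $R_h$ count such leaves in a tree of height $h$, so $R_0=1$. Put $y_0=1/(13d)$ and $y_h=\mathbb E[(1+y_0)^{R_h}]-1$. Conditioning on the root gives $1+y_{h+1}=1-p+p(1+y_h)^2$, that is,

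$$y_{h+1}=2p\,y_h\,(1+y_h/2).$$

While $y_h\le1/d$, each step multiplies $y_h$ by at most $\exp(5/(2d))$. Since $\exp(5/2)<13$, induction gives $y_d\le1/d$. Markov's inequality and $(1+y_0)^{13d}\ge2$ now yield

$$\Pr[R_d>\sigma]\le2\cdot2^{-\sigma/(13d)}=2/b^2.$$

There are fewer than $b^2/2$ pairs, so a suitable tree exists.

Consider a box with $b'$ points, $c'$ cells and $n'$ features, and let $I$ be the number of incidences between its points and cells. We count as in Kővári, Sós, and Turán (1954). By Cauchy–Schwarz, $I^2\le c'(I+\sigma b'^2)$, and so $I\le c'+b'\sqrt{\sigma c'}$. The number of triples covered by the box is

$$n'I\le c'n'+\sqrt{\sigma n}\;b'\sqrt{c'n'}\le\sqrt{\sigma n}\,\big(c'n'+b'c'+b'n'\big).$$

Covering all $bln$ triples therefore costs at least $bl\sqrt{n/\sigma}$. □

*Proof of Proposition 4.* Choose a power of two $K=\Theta(b^{1/(2C)})$. Split the vertices into parts of size $K$, adding isolated vertices if necessary. For each ordered pair of parts $(P,P')$ we build one SHAP instance.

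The instance has $\log_2K$ selector features, a feature for every $p\in P$, and a separate feature for every $p'\in P'$. The first $\log_2K$ levels of the tree test the selectors, one per level. They lead to $K$ nodes, one for each $p\in P$, and node $p$ tests whether $z_p>1/2$. If so, the leaf model is the sum of $z_{p'}$ over the neighbors $p'\in P'$ of $p$. Otherwise it is zero.

Every vertex $w$ gives a background point whose selectors are $0$ and whose other features indicate adjacency to $w$. The sample $x$ has all selectors equal to $1$ and all other features equal to $0$.

Apply (12) with $U=\{p'\}$ to the background point of $w$ and to the monomial $z_{p'}$ below node $p$. This monomial is present exactly when $p$ and $p'$ are adjacent, and no monomial other than $z_{p'}$ contributes. Each selector gives a factor $t$ or $1-t$. The term is thus negative if $w$ is adjacent to both $p$ and $p'$, and zero otherwise. Hence $\phi_{p'}(x)<0$ exactly when $p'$ lies in a triangle with a vertex of $P$ other than itself.

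There are $O(b^2/K^2)$ instances with $l,n=O(K)$. Each is built and solved in time $O(bK+bK^{2-2\varepsilon})$. The total is $O(b^3/K^{\min\{1,2\varepsilon\}})$. □
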